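\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tuning-Free Multi-Level Markov Chain Monte Carlo\\
Adaptive Stochastic Gradient Algorithms without Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradients are estimated by Markov chain Monte Carlo, multilevel versions of
adaptive stochastic gradient methods are known to reach a squared gradient norm
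of order $(\log N)^{5/2}N^{-1/2}$ after $N$ transitions. How to tune them from
the data was left open. We give an algorithm that chooses the step size, the
chain length, the number of levels and the preconditioner by itself. It is told
neither the smoothness constant $L$, the initial gap $\Delta$, the size of the
gradients nor the mixing rate. For chains with summable convergence rates, its
squared gradient norm is at most $(1+o(1))(2L\Delta\sigma^2/N)^{1/2}$, in
expectation and with high probability, where $\sigma^2$ bounds the long-run
variance. This is the classical bound of optimally tuned stochastic gradient
descent with independent noise, constant included, and its order is minimax
optimal. For an anytime version, the fourth moments of the gradient norms are
summable over $N$, so the rate is $o(N^{-1/2})$ on every fixed problem. Adagrad
and AMSGrad are covered.
\end{abstract}

\section{Introduction}

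Consider the search for a stationary point of a smooth non-convex function
$V:\R^d\to\R$ from noisy gradients. Suppose that $\nabla V$ is $L$-Lipschitz,
that the initial gap is $\Delta$, and that the noise is independent, centred and
of variance $\sigma^2$. With the best constant step size, $N$ steps of
stochastic gradient descent (SGD) give a point $\widehat\theta$ such that
\begin{equation}\label{eq:bench}
\E\|\nabla V(\widehat\theta)\|^2\le(1+o(1))\sqrt{2L\Delta\sigma^2/N}
\end{equation}
\citep{ghadimi}. This order is optimal among dimension-free bounds
\citep{arjevani}. The step size in question depends on $L$, $\Delta$ and
$\sigma$. When gradients come from Markov chain Monte Carlo (MCMC) they are also
biased, and the mixing rate is one more unknown.

Multi-level Monte Carlo \citep[MLMC,][]{giles} reduces this bias at a
logarithmic cost. For a finite chain that does not depend on the parameter,
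\citet{dorfman} obtain the bound
$\widetilde{\mathcal O}((\sup|V|+L+G)G\sqrt{\tau_{\rm mix}/N})$ without knowing
the mixing time $\tau_{\rm mix}$, where $G$ bounds the gradients.
\citet{beznosikov} recover the right dependence on $L\Delta$ up to logarithms,
but their method is tuned with $L$ and $\tau_{\rm mix}$. For parameter-dependent
kernels, \citet{karimi} prove the rate $\log N/\sqrt N$ under regularity
conditions on the Poisson equation. \citet{source} need no such regularity, and
treat general preconditioners, Adagrad and AMSGrad. Their rate is
$(\log n)^2/\sqrt n$ after $n$ iterations of expected cost $\log n$, which is
$(\log N)^{5/2}/\sqrt N$ after $N$ transitions. They point out that their
ergodicity constants are not explicit and that data-driven tuning is open. Later
work concerns more structured settings, such as Polyak--\L{}ojasiewicz
objectives \citep{sarkar} and variance-reduced conditional gradient methods
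\citep{peng}.

If all constants are known, long batches remove the logarithms by an elementary
argument. The difficulty is to remove them without this knowledge, and it is
already present for independent noise. There, the best tuning-free guarantees we
know of rely on grid search or restarts, and lose polylogarithmic factors in the
leading term \citep{attia,khaled}. In convex optimization, a loss for unknown
parameters is unavoidable \citep{carmon}.

We show that in the setting of \citet{source} the leading term need not lose
anything. Our contributions are the following.
\begin{itemize}
\item We give a tuning-free algorithm, and a non-asymptotic high-probability
bound under their smoothness, boundedness, bias and second-moment conditions
(Theorem~\ref{th:main}). For ergodic chains it yields \eqref{eq:bench}, with
the same constant. To our knowledge this is new even for bounded independent
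stochastic gradients.
\item The bound applies to Adagrad and AMSGrad without a third-moment condition
(Corollary~\ref{cor:ada}). Geometric ergodicity is weakened to a summable rate,
and the ergodicity constants are explicit and dimension-free
(Proposition~\ref{prop:erg}).
\item An anytime version satisfies
$\sum_N\E\|\nabla V(\widehat\theta_N)\|^4<\infty$. Its rate is
$o(N^{-1/2})$, in expectation and almost surely (Theorem~\ref{th:any}).
\item The leading term is minimax optimal up to an absolute constant, even among
algorithms that know all the constants (Proposition~\ref{prop:low}).
\end{itemize}

A grid search divides the budget among candidate tunings. In our algorithm all
candidates advance one common iterate, and a candidate keeps control as long as
it produces a prescribed decrease of $V$. Each decrease is certified by an MLMC
estimate. These estimates use a vanishing fraction of the budget, so their
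logarithmic cost does not affect the leading term.

Several ingredients are borrowed. Sufficient-decrease tests are standard in
stochastic line search \citep{paquette}. Decreasing thresholds appear in
\citet{badanidiyuru}, and the elimination of learners that miss their promised
bound in \citet{pacchiano}. Differences of function values are expressed through
the gradient at a random point of a segment in \citet{zhang}. Validation of
candidate outputs is from \citet{ghadimi}, and robust selection among independent
estimates from \citet{nemirovski} and \citet{hsu}.

Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:conv} states
the results. Section~\ref{sec:iwae} applies them to Importance Weighted
Autoencoders. Proofs are in the appendices.

\section{Tuning-free multi-level adaptive optimization}\label{sec:algo}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the
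order on symmetric matrices, $a\vee b=\max\{a,b\}$, and
$\mathsf d_{\rm tv}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The variance of a random
vector is $\mathrm{Var}(Y)=\E\|Y-\E Y\|^2$. The letter $C$ denotes an absolute
constant that may change from line to line.

\paragraph{Multi-level gradient estimates.}
We assume that $\nabla V(\theta)=\E_{\pi_\theta}[H_\theta(X)]$, where
$\pi_\theta$ is invariant for a Markov kernel $P_\theta$. A \emph{run} of length
$T$ at $\theta$ is a chain $X_1,\dots,X_T$ with kernel $P_\theta$ and a fixed
initial law $\nu_\theta$, drawn independently of the past given $\theta$. It
costs $T$ transitions and provides the averages
\[
H_\theta^{(t)}=\frac1t\sum_{i=1}^tH_\theta(X_i),\qquad t\le T.
\]
Values of $V$ are never observed.

Let $\mu$ be a law on $\R^d$, let $T$ be a power of two, and let
$0\le j\le\log_2T$ be an integer. For each $0\le i\le j$ and $1\le r\le2^i$,
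draw independently a parameter from $\mu$ and a run of length $T/2^i$ at that
parameter. Denote its averages by $H^{(t)}[i,r]$, and set
\begin{equation}\label{eq:ml}
\widehat H^{(T,j)}(\mu)=\frac1{2^j}\sum_{r=1}^{2^j}H^{(T/2^j)}[j,r]
+\sum_{i=0}^{j-1}\frac1{2^i}\sum_{r=1}^{2^i}
\Big(H^{(T/2^i)}[i,r]-H^{(T/2^{i+1})}[i,r]\Big).
\end{equation}
This costs $(j+1)T$ transitions. A point $\theta$ stands for its Dirac mass. For
$j=0$, \eqref{eq:ml} is a plain average. For $j=\log_2T$, it is the estimator of
\citet{dorfman} and \citet{source}, with the random level replaced by a
deterministic allocation. The product of cost and variance is
\[
\sigma^2(T,j)=(j+1)\,T\,\sup_\theta\mathrm{Var}\big(\widehat H^{(T,j)}(\theta)\big).
\]

\paragraph{Adaptive stochastic approximation.}
A \emph{rule} consists of a momentum parameter $\rho\in[0,1)$ and a measurable
way of computing symmetric matrices $A_k$ from the observations. Since the step
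size will be tuned, we normalize these matrices so that $\|A_k\|\le1$. The user
supplies a pool of $K\ge1$ rules and a number $\kappa\ge1$, which bounds the
condition number of one of them (see A4). For example, plain SGD has $A_k=I_d$,
$\rho=0$ and $\kappa=1$.

A \emph{configuration} is a rule together with a step size $\gamma$ and a pair
$(T,j)$. A \emph{trial} of $n$ steps from $x$ sets $\vartheta_0=x$, $m_{-1}=0$
and, for $0\le k<n$,
\begin{equation}\label{eq:trial}
g_k=\widehat H^{(T,j)}(\vartheta_k),\qquad
m_k=\rho m_{k-1}+(1-\rho)g_k,\qquad
\vartheta_{k+1}=\vartheta_k-\gamma A_km_k .
\end{equation}
The matrix $A_k$ may depend on $g_k$.

\paragraph{Tuning by certified decrease.}
Given a budget of $N\ge100$ transitions, set
\begin{gather*}
\delta=\frac1{100\log N},\qquad J=\lfloor1+\log_2N\rfloor,\qquad
s=\lceil56\log N\rceil,\qquad u=\lceil s/\delta\rceil,\\
\Gamma=\{N^{-3}(1+\delta)^i:i=0,1,\dots\}\cap(0,N],\qquad
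M=\lceil KJ^2|\Gamma|^2/\delta\rceil,\qquad \ell=(1-\delta)N/M.
\end{gather*}
Let $q$ be the largest power of two such that $(u+1)sJq\le\delta N/M$. If no
$q\ge1$ qualifies, the algorithm returns its initial point. A configuration is
\emph{available} if its rule is in the pool, $\gamma\in\Gamma$ and
$(j+1)T\le\delta\ell$.

To compute the robust estimate $\Est(\mu)$, draw $s$ independent copies of
$\widehat H^{(q,\log_2q)}(\mu)$. For each copy, find the smallest closed ball
centred at it that contains more than half of the copies. Return the copy whose
ball is smallest.

The procedure is Algorithm~\ref{alg}. Each round costs at most
$\ell+(u+1)sJq\le N/M$ transitions, so the total cost never exceeds $N$.

\begin{algorithm}[ht]
\caption{Tuning-free MLMC--Adaptive SGD}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $\theta_0\in\R^d$, budget $N$, pool of rules, $\kappa$
\State List the pairs (threshold $p\in\Gamma$, available configuration) by
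non-increasing $p$
\State Set $x=\theta_0$
\For{at most $M$ rounds, while the list is not empty,}
\State Read the first pair of the list, with threshold $p$ and estimator $(T,j)$
\State Make a trial of its configuration from $x$ with
$n=\lfloor\ell/((j+1)T)\rfloor$ steps, and set $y=\vartheta_n$
\State Draw $u$ independent uniform indices $k\in\{0,\dots,n-1\}$ and compute
$\|\Est(\vartheta_k)\|$ for each
\State Record the smallest of these values, $\eta$, and the corresponding
iterate $z$
\State Compute $w=\Est(\text{uniform law on the segment }[x,y])$
\If{$\ip{w}{x-y}-(\delta\eta/\kappa)\|x-y\|\ge p$}
\State Accept: set $x=y$
\Else
\State Reject: remove the pair from the list
\EndIf
\EndFor
\State {\bfseries Output:} the recorded iterate $\widehat\theta$ with the
smallest $\eta$, and the last value $\widehat x$ of $x$
\end{algorithmic}
\end{algorithm}

\section{Convergence results of tuning-free MLMC-Adaptive algorithms}
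\label{sec:conv}

We use the following assumptions. The constants in A1--A3 are unknown to the
algorithm.
\begin{itemize}
\item[\bf A1] $\nabla V$ is $L$-Lipschitz and $V^*=\inf V>-\infty$.
\item[\bf A2] $\|H_\theta(x)\|\le G$ for all $\theta$ and $x$.
\item[\bf A3] There is $\tau\ge1$ such that, for all $\theta$ and all integers
$I\ge0$,
\[
\big\|\E H_\theta^{(2^I)}-\nabla V(\theta)\big\|\le\frac{\tau G}{2^I},\qquad
G^2+\sum_{i=1}^I2^i\,\E\big\|H_\theta^{(2^i)}-H_\theta^{(2^{i-1})}\big\|^2
\le\tau G^2(I+1).
\]
\item[\bf A4] The pool contains a rule with the following property, for some
number $D$ that may depend on $N$. In each trial of $n\le N$ steps, there are
symmetric matrices $\widetilde A_k$, determined before $g_k$ is drawn, such that
$\kappa^{-1}I_d\preceq\widetilde A_k\preceq I_d$ and
\[
\sum_{k=0}^{n-1}\|A_k-\widetilde A_k\|
+\frac\rho{1-\rho}\Big(1+\sum_{k=1}^{n-1}\|A_k-A_{k-1}\|\Big)\le D .
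\]
\end{itemize}
We call the rule in A4 the \emph{reference rule}, and write
$L_\rho=L(1+\rho)/(1-\rho)$ with its value of $\rho$.

A1 and A2 are as in \citet{source}. The sum in A3 is the second moment of the
correction term of their MLMC estimator. Up to constants, A3 is therefore their
bias and second-moment assumption, required at every parameter and truncation
level. Their general preconditioners are predictable with bounded spectrum.
After normalization, these satisfy A4 with $\widetilde A_k=A_k$, $\rho=D=0$, and
$\kappa$ a bound on the ratio of the two spectral bounds.

\subsection{Convergence for general preconditioners}

The noise enters the leading term through
\[
\sigma_N^2=\max_{N^{1/3}\le T\le N}\ \min_{0\le j\le\log_2T}\sigma^2(T,j),
\]
where $T$ ranges over powers of two. Taking $j=0$ bounds $\sigma_N^2$ by the
normalized variance $T\,\mathrm{Var}(H_\theta^{(T)})$ of long runs. For
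independent samples, this is the variance of $H_\theta(X)$.

\begin{theorem}\label{th:main}
Assume that A1--A4 hold and let $N\ge\max\{100,G,\kappa L_\rho,1/L\}$. With
probability at least $1-N^{-6}$, the output of Algorithm~\ref{alg} satisfies,
for every $\Delta\in[1/N,N]$ such that $\Delta\ge V(\theta_0)-V(\widehat x)$,
\begin{equation}\label{eq:main}
\|\nabla V(\widehat\theta)\|^2\le
\Big(1+\frac1{\log N}\Big)\kappa\sqrt{\frac{2L_\rho\Delta\sigma_N^2}{N}}
+C\kappa^2K\big\{(1+D)G^2+L_\rho\Delta\big\}(\log N)^{15}
\Big(\frac\tau N\Big)^{2/3}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume that A1--A4 hold with a fixed pool, a fixed $\kappa$ and
$D=\mathcal O(\log N)$. Let $\Delta>0$ satisfy $\Delta\ge V(\theta_0)-V^*$.
\begin{enumerate}
\item[(i)] We have $\sigma_N^2\le\tau G^2J^2$ and
$\E\|\nabla V(\widehat\theta)\|^2=\mathcal O(\log N/\sqrt N)$.
\item[(ii)] If $\sigma^2=\limsup_N\sigma_N^2$ is finite, as it is for the
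ergodic chains of Section~\ref{sec:verify}, then
\[
\limsup_{N\to\infty}\sqrt N\;\E\|\nabla V(\widehat\theta)\|^2
\le\kappa\sqrt{2L_\rho\Delta\sigma^2}.
\]
\end{enumerate}
\end{corollary}

Part (i) has the order that Theorem 3.1 of \citet{source} gives, per transition,
once its step sizes are optimized for the horizon. Here the accompanying
dependence on the problem constants is obtained without knowing them. Part (ii)
covers the chains for which those authors verify their assumptions, and removes
the last logarithm.

If the pool contains plain SGD, we may take $\kappa=1$ and $L_\rho=L$. Part (ii)
is then exactly \eqref{eq:bench}. The other rules need no lower spectral bound
and no convergence guarantee of their own. Their number affects only the second
term of \eqref{eq:main}, which stays $o(N^{-1/2})$ even if $K=N^a$ with $a<1/6$.

\subsection{Convergence bounds for Adagrad and AMSGrad}

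We take the clipped forms used by \citet{source}, with a constant regularization
$\varepsilon>0$ and a constant clipping level $B>0$, restarted at each trial.
Let $Y_k$ be the diagonal matrix with entries $\min\{g_{k,i}^2,B\}$, and let
$A_k=(I_d+W_k/\varepsilon)^{-1/2}$ with $W_{-1}=0$.

\paragraph{Adagrad} \citep{duchi} has $\rho=0$ and
$W_k=(k+1)^{-1}\sum_{i\le k}Y_i$.

\paragraph{AMSGrad} \citep{reddi} has any $\rho,\rho_2\in[0,1)$ and
$W_k=\max_{r\le k}(1-\rho_2)\sum_{i\le r}\rho_2^{r-i}Y_i$, where the maximum is
entrywise.

\begin{corollary}\label{cor:ada}
Both rules satisfy A4 with $\kappa=(1+B/\varepsilon)^{1/2}$. One can take
$D=\kappa^2(1+\log N)/2$ for Adagrad and $D=(d+1)/(1-\rho)$ for AMSGrad. Under
A1--A3, Theorem~\ref{th:main} and Corollary~\ref{cor:main} therefore hold when
the pool consists of either rule alone.
\end{corollary}

\subsection{Anytime convergence and optimality}

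Theorem~\ref{th:main} involves only the decrease that the algorithm actually
achieves. Along a single trajectory these decreases are summable, which gives a
further gain.

Run Algorithm~\ref{alg} in epochs $i=7,8,\dots$ with budgets $N_i=2^i$. The
first epoch starts at $\theta_0$, and each later one at the point $\widehat x$ of
its predecessor. If $\eta\le N_i^{-1/3}$ in some round of epoch $i$, end the epoch
at once, before the acceptance test. For $N\ge128$, let $\widehat\theta_N$ be the
output of the last epoch $i$ such that $N_7+\dots+N_i\le N$.

\begin{theorem}\label{th:any}
Under the assumptions of Corollary~\ref{cor:main}(ii),
\[
\sum_{N\ge128}\E\|\nabla V(\widehat\theta_N)\|^4<\infty .
\]
Moreover, $\sqrt N\,\|\nabla V(\widehat\theta_N)\|^2\to0$ almost surely and in
$L^2$.
\end{theorem}

For comparison, the almost sure rate proved by \citet{liu} for the best iterate
of SGD is $o(N^{-1/2+a})$, with $a>0$ arbitrary. The gain in
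Theorem~\ref{th:any} cannot be uniform over problems and dimensions, by the
following consequence of the construction of \citet{arjevani}.

\begin{proposition}\label{prop:low}
Let $L,\Delta,G,\sigma>0$ with $18L\Delta\le G^2$, and let $N$ be large enough.
For every randomized algorithm that uses at most $N$ transitions, there are a
dimension and a problem such that:
\begin{itemize}
\item A1--A3 hold with $\tau=1\vee(6\sigma^2/G^2)$;
\item $V(\theta_0)-V^*\le\Delta$, and $\sigma^2(T,0)\le\sigma^2$ for all $T$;
\item the output satisfies
$\E\|\nabla V(\widehat\theta)\|^2\ge C^{-1}\sqrt{L\Delta\sigma^2/N}$.
\end{itemize}
\end{proposition}

\subsection{Verifying assumption A3}\label{sec:verify}

\begin{itemize}
\item[\bf H1] There are non-negative functions $U_\theta$ and numbers $r_k$ such
that $\mathsf d_{\rm tv}(P_\theta^k(x,\cdot),\pi_\theta)\le r_kU_\theta(x)$ for
all $\theta$, $x$ and $k\ge0$, and
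\[
R=\Big(\sum_{k\ge0}r_k\Big)\sup_{\theta}\sup_{i\ge1}\E\,U_\theta(X_i)<\infty,
\]
where $(X_i)$ is a run at $\theta$.
\end{itemize}

\begin{proposition}\label{prop:erg}
Under A2 and H1, for all $\theta$ and $T$,
\begin{equation}\label{eq:erg}
\big\|\E H_\theta^{(T)}-\nabla V(\theta)\big\|\le\frac{2RG}T,\qquad
\E\big\|H_\theta^{(T)}-\nabla V(\theta)\big\|^2\le\frac{8RG^2}T .
\end{equation}
Hence A3 holds with $\tau=1\vee48R$, and $\sigma_N^2\le8RG^2$.
\end{proposition}

H1 holds, with a geometric sequence $r_k$, for aperiodic chains that satisfy
drift and minorization conditions uniformly in $\theta$ and start in the small
set \citep[Chapter 15]{douc}. This is the setting in which \citet{source} treat
random walk Metropolis and Langevin samplers. Their proof likewise uses
ergodicity constants common to all $\theta$. H1 also allows polynomial rates
$r_k=\mathcal O(k^{-a})$ with $a>1$. No continuity of $P_\theta$ or $H_\theta$
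in $\theta$ is required.

\section{Application to Importance Weighted Autoencoders}\label{sec:iwae}

Let $V(\theta)=-m^{-1}\sum_{i=1}^m\log p_\theta(y_i)$ be the training loss of a
latent variable model. Assume that A1 holds and that
$\|\nabla_\theta\log p_\theta(y_i,z)\|\le G$. Fix a proposal $q_\phi$ such that
$p_\theta(z|y_i)/q_\phi(z|y_i)\le\omega$ for all $\theta$, $i$ and $z$. The
iterated sampling--importance resampling kernel with $k\ge2$ particles converges
to the posterior in total variation at the rate $((2\omega-1)/(2\omega+k-2))^t$
\citep{andrieu,cardoso}. For each observation, H1 thus holds with
$R=(2\omega+k-2)/(k-1)$.

Let one transition update the $m$ latent variables independently, and let
$H_\theta=-m^{-1}\sum_i\nabla_\theta\log p_\theta(y_i,z_i)$. Its stationary mean
is $\nabla V(\theta)$ by Fisher's identity. By convexity, \eqref{eq:erg} holds
for this average, so A3 holds. By independence, $\sigma_N^2\le8RG^2/m$. In terms
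of the number $N'=mN$ of single-observation updates, Corollary~\ref{cor:main}
gives
\[
\E\|\nabla V(\widehat\theta)\|^2\le(4+o(1))\,\kappa G\sqrt{L_\rho\Delta R/N'} .
\]
The size of the dataset enters only the lower-order term. If instead each run
uses one freshly drawn observation, as in \citet{source}, then A3 follows by
conditioning on that observation, and part (i) of the corollary applies.

\section{Discussion}

With bounded gradients and ergodic chains, neither the Markovian bias nor the
ignorance of the problem constants changes the leading term of the classical SGD
bound. The result concerns a new procedure built around the adaptive updates,
and not the fixed schedules of \citet{source}. Assumption A2 is used to certify
long moves, whereas \citet{attia} and \citet{khaled} bound only the noise. Under
A3 alone, one logarithm remains. Finally, we have not optimized the
polylogarithmic factor in the second term of \eqref{eq:main}. It is large, so the
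gain is asymptotic, and we make no claim about practical performance.

\appendix

\section{Controls of the multi-level gradient estimates}

\begin{lemma}\label{lem:ml}
Assume A2 and A3, and write $\mu(\nabla V)=\int\nabla V\,\mathrm d\mu$. Then
\[
\|\widehat H^{(T,j)}(\mu)\|\le(j+1)G,\qquad
\|\E\widehat H^{(T,j)}(\mu)-\mu(\nabla V)\|\le\min\{\tau G/T,\,2G\}.
\]
If $j=\log_2T$, then $\mathrm{Var}(\widehat H^{(T,j)}(\mu))\le\tau G^2(j+1)/T$.
\end{lemma}

\begin{proof}
The difference $H^{(2t)}-H^{(t)}$ is half the difference of two averages of $t$
terms, so its norm is at most $G$. This gives the first bound. The expectations
in \eqref{eq:ml} telescope to $\int\E H_\theta^{(T)}\mu(\mathrm d\theta)$, which
gives the second. For $T=2^j$, independence bounds the variance by
\[
\frac{G^2}T+\frac1T\int\sum_{i=0}^{j-1}2^{j-i}\,
\E\big\|H_\theta^{(2^{j-i})}-H_\theta^{(2^{j-i-1})}\big\|^2\mu(\mathrm d\theta),
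\]
and A3 concludes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
Assume A2 and A3, and set $\chi=6G\sqrt{3\tau J/q}$. For each $\mu$, we have
$\|\Est(\mu)-\mu(\nabla V)\|\le\chi$ with probability at least $1-e^{-s/8}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ml}, each copy has mean squared error at most
$2\tau G^2/q+\tau G^2J/q\le(\chi/6)^2$. Call a copy good if its error is at most
$\chi/3$. By Markov's inequality, this has probability at least $3/4$. By
Hoeffding's inequality, more than half of the copies are good with probability
at least $1-e^{-s/8}$.

On this event, the ball of a good copy has radius at most $2\chi/3$, hence so
does the selected ball. The selected ball contains more than half of the copies,
and therefore a good one. Its centre has error at most $\chi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:erg}}

Let $f=H_\theta-\nabla V(\theta)$. Then $\|f\|\le2G$ and
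$\|P_\theta^kf(x)\|\le2Gr_kU_\theta(x)$. Taking $x=X_1$ and summing over $k$
gives the bias bound. By the Markov property,
\[
\E\Big\|\sum_{i=1}^Tf(X_i)\Big\|^2
\le2\sum_{i=1}^T\sum_{k\ge0}\E\big[\|f(X_i)\|\,\|P_\theta^kf(X_i)\|\big]
\le8TRG^2 .
\]
This proves \eqref{eq:erg}, and $\sigma^2(T,0)\le8RG^2$ follows. Finally,
\[
2^i\,\E\big\|H_\theta^{(2^i)}-H_\theta^{(2^{i-1})}\big\|^2
\le2^{i+1}\cdot8RG^2\,(2^{-i}+2^{1-i})=48RG^2,
\]
which gives A3. \qed

\section{Rates of convergence of the tuning-free algorithm}

Throughout, $\bar G=JG$. By A2, $\|\nabla V\|\le G$. By Lemma~\ref{lem:ml}, the
vectors $g_k$ and $m_k$ of every trial have norm at most $\bar G$. For a trial
of $n$ steps we write
\[
h_k=\nabla V(\vartheta_k),\qquad
\bar h^2=\frac1n\sum_{k=0}^{n-1}\|h_k\|^2 .
\]

\begin{lemma}\label{lem:trial}
Assume A1--A4. Consider a trial of $n\le N$ steps from $x$ to $y$, with the
reference rule, $T\le N$ and $\kappa L_\rho\gamma\le\delta$. Set
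\[
v=\frac{\sigma^2(T,j)}{(j+1)T},\qquad b=\frac{\tau G}T,\qquad
\zeta^2=b^2+\frac{\bar G^2(s+D)}n .
\]
Conditionally on the past, with probability at least $1-4e^{-s}$,
\begin{align}
V(x)-V(y)&\ge\frac{\gamma n}\kappa\Big\{(1-3\delta)\bar h^2
-(1+\delta)\frac{\kappa L_\rho\gamma v}2-\frac{2\kappa^2\zeta^2}\delta\Big\},
\label{eq:desc}\\
\|x-y\|&\le\gamma n(\bar h+5\zeta).\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
\emph{Pathwise bounds.} Let $\beta=\rho/(1-\rho)$, so that
$m_k=g_k-\beta(m_k-m_{k-1})$. For any vectors $a_k$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=0}^{n-1}\ip{a_k}{m_k}=\sum_{k=0}^{n-1}\ip{a_k}{g_k}
-\beta\ip{a_{n-1}}{m_{n-1}}+\beta\sum_{k=1}^{n-1}\ip{a_k-a_{k-1}}{m_{k-1}}.
\end{equation}
Take $a_k=A_kh_k$. By A1,
$\|a_k-a_{k-1}\|\le G\|A_k-A_{k-1}\|+L\gamma\|m_{k-1}\|$. With A4, this yields
\[
\sum_k\ip{A_kh_k}{m_k}\ge\sum_k\ip{\widetilde A_kh_k}{g_k}-\bar G^2D
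-\beta L\gamma\sum_k\|m_k\|^2 .
\]
A1 also gives
$V(x)-V(y)\ge\gamma\sum_k\ip{A_kh_k}{m_k}-\frac12L\gamma^2\sum_k\|m_k\|^2$. By
convexity, $\sum_k\|m_k\|^2\le\sum_k\|g_k\|^2$. Since $L(1+2\beta)=L_\rho$, we
obtain
\begin{equation}\label{eq:path1}
V(x)-V(y)\ge\gamma\sum_k\ip{\widetilde A_kh_k}{g_k}-\gamma\bar G^2D
-\frac{L_\rho\gamma^2}2\sum_k\|g_k\|^2 .
\end{equation}
Next take $a_k=A_ka$ in \eqref{eq:parts}, for an arbitrary unit vector $a$. This
gives
\begin{equation}\label{eq:path2}
\|x-y\|\le\gamma\Big\|\sum_k\widetilde A_kg_k\Big\|+\gamma\bar GD .
\end{equation}

\emph{Concentration.} Let $\E_k$ be the expectation given everything observed
before $g_k$ is drawn, and let $\xi_k=g_k-\E_kg_k$. Then
$\|\E_kg_k-h_k\|\le b$ and $\E_k\|g_k\|^2\le2\|h_k\|^2+2b^2+v$. Also
$|\ip{\widetilde A_kh_k}{g_k}|\le\bar G\|h_k\|$. Apply the three parts of
Lemma~\ref{lem:conc}, the first with $t=\delta/(\kappa\bar G^2)$. With
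probability at least $1-4e^{-s}$,
\begin{align}
-\sum_k\ip{\widetilde A_kh_k}{\xi_k}
&\le\frac{\delta n\bar h^2}{2\kappa}+\frac{\kappa\bar G^2s}\delta,
\label{eq:c1}\\
\frac1n\sum_k\|g_k\|^2
&\le4\bar h^2+4b^2+(1+\delta)v+\frac{\bar G^2s}{\delta n},\label{eq:c2}\\
\Big\|\sum_k\widetilde A_k\xi_k\Big\|&\le3\bar G\sqrt{ns}.\label{eq:c3}
\end{align}

\emph{Conclusion.} We have
\[
\ip{\widetilde A_kh_k}{\E_kg_k}\ge\frac{\|h_k\|^2}\kappa-b\|h_k\|
\ge\Big(1-\frac\delta2\Big)\frac{\|h_k\|^2}\kappa-\frac{\kappa b^2}{2\delta}.
\]
Insert this, \eqref{eq:c1} and \eqref{eq:c2} into \eqref{eq:path1}, and use
$\kappa L_\rho\gamma\le\delta$. Then $\kappa(V(x)-V(y))/(\gamma n)$ is at least
\[
(1-3\delta)\bar h^2-(1+\delta)\frac{\kappa L_\rho\gamma v}2
-\Big(\frac{\kappa^2}{2\delta}+2\delta\Big)b^2
-\Big(\frac{\kappa^2}\delta+\frac12\Big)\frac{\bar G^2s}n
-\frac{\kappa\bar G^2D}n ,
\]
which implies \eqref{eq:desc}. By \eqref{eq:path2} and \eqref{eq:c3},
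\[
\|x-y\|\le\gamma n\big(\bar h+b+3\bar G\sqrt{s/n}+\bar GD/n\big).
\]
This implies \eqref{eq:move} if $D\le n$. If $D>n$, then
$\|x-y\|\le\gamma n\bar G\le\gamma n\zeta$ directly.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Preliminary reductions.}
Write $\varrho=(\tau/N)^{2/3}$. From the definitions, $|\Gamma|\le C\log^2N$ and
$M\le CK\log^7N$. We may assume that $K\varrho\log^{15}N$ is below a small
absolute constant. Otherwise \eqref{eq:main} follows from $\|\nabla V\|\le G$ by
taking $C$ large. In particular $1/N\le\tau/N\le\varrho$. It follows that $q$
exists, that $M(u+1)\le\delta N$, and that $q\ge N/(CK\log^{12}N)$. Hence
\begin{equation}\label{eq:chi}
\chi^2\le CKG^2(\log N)^{13}\,\tau/N .
\end{equation}

Let $T$ be the power of two in $[(\tau^2N)^{1/3},2(\tau^2N)^{1/3})$. Then
$(\tau/T)^2\le\varrho$ and $T/N\le2\varrho$. The smallness assumption gives
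$JT\le\delta\ell$, so $N^{1/3}\le T\le N$. Choose $j$ such that
$\sigma^2(T,j)\le\sigma_N^2$. Put $c=(j+1)T$ and $n=\lfloor\ell/c\rfloor$, and
let $v$ and $\zeta$ be as in Lemma~\ref{lem:trial}. Since $c\le\delta\ell$,
\begin{equation}\label{eq:sizes}
n\ge\frac{(1-\delta)^2N}{Mc},\qquad\frac cN\le2J\varrho,\qquad
\frac{\zeta^2}\delta\le CK(1+D)G^2(\log N)^{12}\varrho .
\end{equation}

\paragraph{The good event.}
Let $\Omega$ be the event that the following hold in every round.
\begin{enumerate}
\item[(a)] All $u+1$ calls to $\Est$ have error at most $\chi$.
\item[(b)] One of the $u$ sampled indices satisfies
$\|h_k\|^2\le(1+\delta)\bar h^2$.
\item[(c)] If the trial uses the reference rule and a step size with
$\kappa L_\rho\gamma\le\delta$, the conclusions of Lemma~\ref{lem:trial} hold.
\end{enumerate}
The configuration of a round is determined by the past. Given the trial,
Markov's inequality shows that (b) fails with probability at most
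$(1+\delta)^{-u}\le e^{-s/2}$. With Lemmas~\ref{lem:est} and~\ref{lem:trial},
\[
\mathbb P(\Omega^c)\le M(u+6)e^{-s/8}\le N^{-6}.
\]
The rest of the argument is deterministic on $\Omega$. Fix $\Delta$ as in the
statement.

\paragraph{Validity of the tests.}
By (a), $\|\nabla V(\widehat\theta)\|\le\eta+\chi$ for the value $\eta$ of any
round. If some round has $\eta<\kappa\chi/\delta$, then
$\|\nabla V(\widehat\theta)\|^2\le4\kappa^2\chi^2/\delta^2$, and
\eqref{eq:main} follows from \eqref{eq:chi}. We therefore assume that
$\chi\le\delta\eta/\kappa$ in every round.

For $\mu$ uniform on $[x,y]$, we have $V(x)-V(y)=\ip{\mu(\nabla V)}{x-y}$. So
(a) gives, for every configuration,
\begin{align}
V(x)-V(y)&\ge p&&\text{if the round is accepted},\label{eq:acc}\\
V(x)-V(y)&\le p+(2\delta\eta/\kappa)\|x-y\|&&\text{if it is rejected}.
\label{eq:rej}
\end{align}
By (a) and (b), $\eta\le\sqrt{1+\delta}\,\bar h+\delta\eta$. Hence, in every
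round,
\begin{equation}\label{eq:eta}
\eta\le2\bar h,\qquad
\|\nabla V(\widehat\theta)\|^2\le(1+\delta)^2\eta^2\le(1-\delta)^{-5}\bar h^2 .
\end{equation}

\paragraph{Every configuration is rejected at a small threshold.}
We claim that each available configuration is rejected in a round with threshold
\begin{equation}\label{eq:p}
p\le\frac{(1+\delta)\Delta}{(1-\delta)M}.
\end{equation}
If the list is emptied, this holds with $p=N^{-3}\le\Delta/M$.

Otherwise all $M$ rounds are played. Let $p'$ be the threshold of the last one.
The list has at most $KJ^2|\Gamma|^2\le\delta M$ pairs, and each rejection
removes one. So at least $(1-\delta)M$ rounds are accepted, all with thresholds
at least $p'$. By \eqref{eq:acc},
\[
(1-\delta)Mp'\le V(\theta_0)-V(\widehat x)\le\Delta .
\]
Since $\Delta\le N$ and $M\ge100$, the number $p=(1+\delta)p'$ belongs to
$\Gamma$. All pairs with threshold $p$ were removed before the last round, which
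proves the claim.

\paragraph{Conclusion.}
Let
\[
\gamma^\circ=\min\Big\{\sqrt{\frac{2\Delta c}{L_\rho vN}},\
\frac\delta{\kappa L_\rho}\Big\},
\]
where the first term is infinite if $v=0$. We have $v\le(j+1)^2G^2\le cG^2$. The
conditions on $N$ and $\Delta$ then give $N^{-3}\le\gamma^\circ\le N$. Pick
$\gamma\in\Gamma$ with $\gamma^\circ/(1+\delta)\le\gamma\le\gamma^\circ$.

The reference rule with $(\gamma,T,j)$ is an available configuration. Consider a
round in which it is rejected and \eqref{eq:p} holds. By \eqref{eq:move} and
\eqref{eq:eta},
\[
\frac{2\delta\eta}\kappa\|x-y\|
\le\frac{\gamma n}\kappa\,4\delta\bar h(\bar h+5\zeta)
\le\frac{\gamma n}\kappa\big(14\delta\bar h^2+10\delta\zeta^2\big).
\]
Comparing \eqref{eq:desc} with \eqref{eq:rej} gives
\[
(1-17\delta)\bar h^2\le\frac{\kappa p}{\gamma n}
+(1+\delta)\frac{\kappa L_\rho\gamma v}2+\frac{3\kappa^2\zeta^2}\delta .
\]
By \eqref{eq:sizes} and \eqref{eq:p},
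$p/(\gamma n)\le(1-\delta)^{-5}\Delta c/(\gamma^\circ N)$. Also
\[
(1-\delta)^{-10}(1-17\delta)^{-1}\le(1-27\delta)^{-1}\le1+100\delta
=1+1/\log N .
\]
With \eqref{eq:eta}, we get
\[
\|\nabla V(\widehat\theta)\|^2\le\Big(1+\frac1{\log N}\Big)
\Big\{\kappa\Big(\frac{\Delta c}{\gamma^\circ N}
+\frac{L_\rho\gamma^\circ v}2\Big)+\frac{3\kappa^2\zeta^2}\delta\Big\}.
\]
Since $cv\le\sigma_N^2$, the choice of $\gamma^\circ$ ensures that
\[
\frac{\Delta c}{\gamma^\circ N}+\frac{L_\rho\gamma^\circ v}2
\le\sqrt{\frac{2L_\rho\Delta\sigma_N^2}N}+\frac{\kappa L_\rho\Delta c}{\delta N}.
\]
The last two bounds of \eqref{eq:sizes} now give \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:ada}}

Lemma~\ref{lem:ml} gives $\sigma^2(T,\log_2T)\le\tau G^2J^2$ for $T\le N$. For
large $N$, Theorem~\ref{th:main} applies with the fixed value $\Delta$. Its
second term is $o(N^{-1/2})$, and the exceptional event contributes at most
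$G^2N^{-6}$ to the expectation. This proves Corollary~\ref{cor:main}.

For Corollary~\ref{cor:ada}, take $\widetilde A_k=A_{k-1}$. The entries of $W_k$
lie in $[0,B]$, so $\kappa^{-1}I_d\preceq A_k\preceq I_d$.

For Adagrad, $\|W_k-W_{k-1}\|\le B/(k+1)$. The map
$w\mapsto(1+w/\varepsilon)^{-1/2}$ is $1/(2\varepsilon)$-Lipschitz on
$[0,\infty)$, so $\|A_k-A_{k-1}\|\le\kappa^2/(2(k+1))$. Summing over $k<N$ gives
the stated $D$.

For AMSGrad, the diagonal entries of $A_k$ are non-increasing. Hence
$\sum_k\|A_k-A_{k-1}\|\le\sum_k\mathrm{tr}(A_{k-1}-A_k)\le d$, and the sum in A4
is at most $d+(1+d)\rho/(1-\rho)\le(d+1)/(1-\rho)$. \qed

\subsection{Proof of Theorem~\ref{th:any}}

Let $z_i$ be the output of epoch $i$, and let $\Delta_i$ be the value of $V$ at
its initial point minus the value at its point $\widehat x$. An epoch has at
most $N_i$ steps, each of length at most $N_i(1+i)G$. Therefore
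\[
|\Delta_i|\le b_i:=(1+i)G^2N_i^2 .
\]
Each epoch is an initial segment of a complete execution of
Algorithm~\ref{alg}. Let $\Omega_i$ be the good event of that execution. By
\eqref{eq:chi}, there is a deterministic $i_0$ such that, for $i\ge i_0$, the
conditions on $N$ in Theorem~\ref{th:main} and in its proof hold for $N_i$, and
$\kappa\chi/\delta\le N_i^{-1/3}$. In particular
$\mathbb P(\Omega_i^c)\le N_i^{-6}$.

For $i\ge i_0$, every test performed in epoch $i$ has
$\eta>\kappa\chi/\delta$. So \eqref{eq:acc} applies on $\Omega_i$, and
$\Delta_i\ge0$ there. Telescoping the values of $V$ gives
\[
\sum_{i\ge i_0}\Delta_i\one_{\Omega_i}\le
Z:=V(\theta_0)-V^*+\sum_{7\le i<i_0}b_i+\sum_{i\ge i_0}b_i\one_{\Omega_i^c}.
\]
Since $\sum_ib_iN_i^{-3}<\infty$, Minkowski's inequality shows that
$\E Z^2<\infty$.

On $\Omega_i$ there are three cases.
\begin{itemize}
\item If the epoch is stopped early, then $\|\nabla V(z_i)\|\le2N_i^{-1/3}$.
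\item If $\Delta_i>N_i$, then $N_i\|\nabla V(z_i)\|^4\le G^4\Delta_i$.
\item Otherwise, \eqref{eq:main} holds with $\Delta=\Delta_i\vee N_i^{-1}$.
\end{itemize}
Thus, for a finite constant $C'$ that depends on the problem but not on $i$,
\[
N_i\|\nabla V(z_i)\|^4\le
C'\big\{\Delta_i\one_{\Omega_i}+(1+Z^2)(\log N_i)^{32}N_i^{-1/3}\big\}
+G^4N_i\one_{\Omega_i^c}.
\]
Summing gives $\sum_iN_i\E\|\nabla V(z_i)\|^4<\infty$. In particular,
$N_i\|\nabla V(z_i)\|^4\to0$ almost surely and in $L^1$. Finally, epoch $i$
supplies $\widehat\theta_N$ for exactly $2N_i$ values of $N$, all at most $4N_i$.
Both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:low}}

The instances of \citet{arjevani} do not satisfy A2. We first make the objective
Lipschitz. We then pass the stochastic gradients through a buffer that releases
vectors of norm at most $G$. By translation, assume $\theta_0=0$.

\paragraph{A Lipschitz objective.}
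Let $a$ be the constant of Lemma~\ref{lem:arj}, and set
\[
\epsilon^2=\frac1{4a^2}\sqrt{\frac{L\Delta\sigma^2}N},\qquad
n=\Big\lfloor\frac{L\Delta}{2a^2\epsilon^2}\Big\rfloor,\qquad
\mathsf p=\frac{4a\epsilon^2}{\sigma^2}.
\]
For large $N$ we have $n\ge8$, $\mathsf p\le1$ and $n/(a\mathsf p)\ge N$. Take
$F_0$ and $g^0$ from the lemma. Let $\varphi\ge0$ be the Huber function with
$\varphi(0)=0$ whose gradient at $x$ is the projection of $x/5$ on the ball of
radius $2a\sqrt n$. Put $F=F_0+\varphi$.

Wherever $\nabla\varphi(x)\ne x/5$, we have $\|\nabla F(x)\|\ge a\sqrt n\ge1$.
So after $N$ calls to $g^0$, any algorithm outputs a point with
$\|\nabla F\|\ge1/2$ with probability at least $1/2$. With
$x=L\theta/(2a\epsilon)$, define
\[
V(\theta)=\frac{2a\epsilon^2}LF(x),\qquad
g(\theta)=\epsilon\{g^0(x)+\nabla\varphi(x)\}.
\]
Then $V$ is $L$-smooth, $V(0)-V^*\le\Delta$, and
$\nabla V(\theta)=\epsilon\nabla F(x)$. The oracle $g$ is unbiased, with
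$\mathrm{Var}(g)\le\sigma^2/4$ and $\E\|g\|\le3a\epsilon\sqrt n\le G/2$.

\paragraph{A chain with bounded gradients.}
At $\theta$, let $g_1,g_2,\dots$ be independent copies of $g(\theta)$, and let
$Q_0=0$. Let $O_k$ be the projection of $Q_{k-1}+g_k$ on the ball of radius $G$,
and let $Q_k=Q_{k-1}+g_k-O_k$. Take $X_k=(O_k,Q_k)$ and $H_\theta(X_k)=O_k$. Then
A2 holds, each transition uses one oracle call, and
\[
H_\theta^{(T)}=\frac1T\Big(\sum_{k=1}^Tg_k-Q_T\Big).
\]
We have $\|Q_k\|\le S_k$, where $S_0=0$ and $S_k=(S_{k-1}+\|g_k\|-G)_+$. The
inequality of \citet{kingman} states that
\[
\E S_k\le\frac{\mathrm{Var}(\|g\|)}{2(G-\E\|g\|)},
\]
so $\E S_k\le\sigma^2/(4G)$. Moreover
$S_k\le|S_{k-1}+\|g_k\|-\E\|g_k\||$, so
$\E S_k^2\le\E S_{k-1}^2+\sigma^2/4$. It follows that
\[
\big\|\E H_\theta^{(T)}-\nabla V(\theta)\big\|\le\frac{\sigma^2}{4GT},\qquad
\E\big\|H_\theta^{(T)}-\nabla V(\theta)\big\|^2\le\frac{\sigma^2}T .
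\]
As in the proof of Proposition~\ref{prop:erg}, these bounds give A3 with the
stated $\tau$, and $\sigma^2(T,0)\le\sigma^2$.

Since $\E\|g\|<G$, the atom $\{Q=0\}$ is reached in finite mean time from every
state. The chain therefore has a unique invariant law $\pi_\theta$. The ergodic
theorem and the last display give $\E_{\pi_\theta}H_\theta=\nabla V(\theta)$.

An algorithm that uses $N$ transitions can be simulated with $N$ calls to $g^0$.
Hence $\E\|\nabla V(\widehat\theta)\|^2\ge\epsilon^2/8$ on average over the
random instance, and so for at least one instance. \qed

\section{Technical results}

\begin{lemma}\label{lem:conc}
Let $Y_0,\dots,Y_{n-1}$ be an adapted sequence, and let $\E_k$ denote the
conditional expectation before $Y_k$ is revealed. Let $s,t>0$ and
$\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] If the $Y_k$ are real and $|Y_k|\le a_k$ with $a_k$ predictable, then
with probability at least $1-e^{-s}$,
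\[
\sum_k(Y_k-\E_kY_k)\le\frac t2\sum_ka_k^2+\frac st .
\]
\item[(ii)] If $0\le Y_k\le1$, then with probability at least $1-e^{-s}$,
\[
\sum_kY_k\le(1+\delta)\sum_k\E_kY_k+\frac s\delta .
\]
\item[(iii)] If $Y_k\in\R^d$, $\E_kY_k=0$ and $\|Y_k\|\le a$, then
$\|\sum_kY_k\|\le a\sqrt{2ns}$ with probability at least $1-2e^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), Hoeffding's lemma gives
$\E_k\exp\{t(Y_k-\E_kY_k)-t^2a_k^2/2\}\le1$. For (ii), convexity and
$e^\delta-1\le\delta(1+\delta)$ give
$\E_k\exp\{\delta Y_k-\delta(1+\delta)\E_kY_k\}\le1$. In both cases, apply
Markov's inequality to the product of these exponentials. Part (iii) is
Theorem 3.5 of \citet{pinelis} for a Hilbert space.
\end{proof}

\begin{lemma}[\citealp{arjevani}, Section 4]\label{lem:arj}
There is an absolute constant $a\ge1$ with the following property. For every
integer $n\ge8$ and every $\mathsf p\in(0,1]$, there are a dimension $d$, a
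random function $F_0$ on $\R^d$ and an unbiased stochastic gradient oracle $g^0$
for $F_0$ such that:
\begin{enumerate}
\item[(i)] for every realization, $F_0$ is $a$-smooth,
$F_0(0)-\inf F_0\le an$, and for all $x$,
$\mathrm{Var}(g^0(x))\le a/\mathsf p$ and $\E\|g^0(x)\|\le a\sqrt n$;
\item[(ii)] the output $x$ of any randomized algorithm that makes at most
$n/(a\mathsf p)$ oracle calls satisfies $\|\nabla F_0(x)+x/5\|\ge1/2$ with
probability at least $1/2$.
\end{enumerate}
\end{lemma}

Here $F_0(x)+\|x\|^2/10$ is their randomly rotated hard function of chain length
$n$. The first-moment bound is read from the formula for their oracle. It starts
from a vector with $n$ coordinates bounded by $23$. Each coordinate is multiplied
by a factor in $[0,1\vee(z/\mathsf p)]$, where $z$ is Bernoulli with parameter
$\mathsf p$, and a matrix of norm at most one is then applied. Hence
$\E\|g^0(x)\|\le46\sqrt n$.

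\end{document}
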